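\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\sdp}{\operatorname{sdp}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shape thresholds and integrality gaps\\ for semidefinite biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bicluster has a shape as well as a size: it may be tall, square or wide. We ask how the shapes of planted biclusters affect Ames's semidefinite relaxation of the densest $k$-disjoint-biclique problem. Exactness turns out to be governed by one criterion: each off-diagonal block must be less dense than the geometric mean of the densities of the two biclusters that it joins. In the planted bicluster model with means $\alpha>\beta$, this gives a sharp threshold at $(\alpha/\beta)^4$ for the quotient of the largest and smallest aspect ratios. Below it, biclusters of size $\Omega(\sqrt N)$ are recovered. Above it, the relaxation is inexact however large the biclusters are.

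We also determine what the relaxation computes when it is inexact. On every nonnegative $k\times k$ checkerboard with large blocks, its value is asymptotically that of the best $2k-1$ disjoint bicliques. Its integrality gap on such inputs is asymptotically at most $\sqrt2$, and this constant is best possible. Finally, one family of constraints is responsible for the failure of recovery. After these constraints are deleted, the weaker program recovers the row and column classes of every nonsingular checkerboard with sufficiently large blocks, whatever their shapes.
\end{abstract}

\section{Introduction}

\emph{Biclustering} groups the rows and columns of a data matrix at the same time, so that each group of rows is paired with a group of columns on which its entries are large. Ames \cite{Ames} modelled this task by the \emph{densest $k$-disjoint-biclique problem}, relaxed that problem to a semidefinite program, and proved that the relaxation recovers planted biclusters. The relaxation now supplies the bounds in Sudoso's exact solvers for the problem \cite{Sudoso,Sudoso2}.

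The recovery theorem of \cite{Ames} has a hypothesis with no counterpart in clustering: the aspect ratios of the planted biclusters must be close to one another. It enters the proof through the construction of a dual multiplier, and one might take it for a technicality. It is natural to ask whether shape really matters and, if it does, what the relaxation computes when the shapes are too different. We answer both questions.

In Section~\ref{sec:threshold} we show that shape does matter, and we locate the threshold. The criterion applies to any matrix of block means and to a growing number of biclusters. It has a notable consequence for weak signals: as the ratio of the two planted means tends to $1$, the relaxation remains exact only if all the biclusters have asymptotically the same shape.

In Section~\ref{sec:beyond} we pass the threshold. On block-structured data the relaxation solves a transport problem in which the row and column classes may be cut into pieces. In effect it is allowed $2k-1$ bicliques in place of $k$, and we show that this costs a factor of $\sqrt2$ in the worst case. We then give a remedy that runs against the usual practice of adding cuts. Dropping the sign constraints on the off-diagonal block of the variable removes every restriction on shape.

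To our knowledge, \cite[Theorem 3.1]{Ames} is the only earlier recovery guarantee for this relaxation, and no converse or integrality gap bound has been published. Our sufficient condition contains that theorem, and improves its requirement on the size of the biclusters from $\Omega(\sqrt{kN})$ to $\Omega(\sqrt N)$. Chen and Xu \cite{ChenXu} reached the latter order with a different convex program, for submatrices that share one known size, so that the question of shape does not arise. The clustering relaxation of Peng and Wei \cite{PengWei} and its relatives are much better understood; see \cite{AminiLevina,PirinenAmes}. General block models can also be recovered by rounding the relaxed $k$-means program \cite{GV} or by refining a spectral estimate \cite{ZhouAmini}. We do not claim better statistical rates than these methods. Our subject is when a joint relaxation for rows and columns is exact, and how far from exact it can be.

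Several of our tools are borrowed. The multipliers for the diagonal blocks have the additive form used in \cite{Ames}. The transport problem is a finite instance of the semi-coupling formulation of unbalanced optimal transport \cite{CPSV}, the formulation that underlies the Hellinger--Kantorovich distance \cite{CPSV,LMS}. We connect it to the relaxation through Schur's test, and round it with Kotzig's decomposition of a connected graph into paths of length two \cite{Kotzig}. The weaker program rests on the standard semidefinite representation of the nuclear norm \cite{RFP}.

\section{An exactness threshold for the densest $k$-disjoint-biclique relaxation}
\label{sec:threshold}

Let $W\in[0,1]^{M\times N}$ have row set $U$ and column set $V$, and let $k\ge2$. A \emph{biclique} is a pair of nonempty sets $U'\subseteq U$, $V'\subseteq V$. Its \emph{density} is
\[
\frac{1}{\sqrt{|U'||V'|}}\sum_{u\in U',\,v\in V'}W_{uv}.
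\]
Bicliques are \emph{disjoint} if they share no row and no column. We write $\opt_k(W)$ for the largest total density of $k$ disjoint bicliques. The relaxation of \cite{Ames} is
\begin{equation}\label{eq:sdp}
\begin{array}{rl}
\sdp_k(W)=\max & \ip{W}{T}\\[2pt]
\text{s.t.} & X\e\le\e,\quad Y\e\le\e,\quad \tr X=\tr Y=k,\\[2pt]
& X\ge0,\quad Y\ge 0,\quad T\ge0,\quad
Z=\begin{pmatrix}X&T\\T^T&Y\end{pmatrix}\succeq0,
\end{array}
\end{equation}
and $\opt_k(W)\le\sdp_k(W)$. Here $\e$ is the all-ones vector, $\ip{\cdot}{\cdot}$ is the trace inner product, and $\ge$ is entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm.

Fix disjoint nonempty row classes $U_1,\dots,U_k$ of sizes $m_1,\dots,m_k$, and disjoint nonempty column classes $V_1,\dots,V_k$ of sizes $n_1,\dots,n_k$. The remaining rows $U_0$ and columns $V_0$ are \emph{outliers}; there are $m_0$ and $n_0$ of them. Class indices $q,s$ always range over $\{1,\dots,k\}$. Put
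\[
\hat m=\min_q m_q,\qquad \hat n=\min_q n_q,\qquad r=\min\{\hat m,\hat n\},\qquad \hat a=\min_q\sqrt{m_qn_q}.
\]
Let $P\in\R^{M\times k}$ and $Q\in\R^{N\times k}$ have as columns the characteristic vectors of the classes, scaled to unit length. For $C\in\R^{k\times k}$ define
\[
Z(C)=\begin{pmatrix}PP^T&PCQ^T\\ QC^TP^T&QQ^T\end{pmatrix}.
\]
This matrix is feasible for \eqref{eq:sdp} if and only if $C\ge0$ and $\|C\|\le1$. The \emph{planted solution}, which represents the bicliques $(U_q,V_q)$, is $Z^*=Z(I)$.

We say that $W$ is sampled from the \emph{checkerboard model} if its entries are independent, lie in $[0,1]$, have variance at most $\sigma^2$, and have the following means.
\begin{itemize}
\item If $u\in U_q$ and $v\in V_s$, then $\E[W_{uv}]=B_{qs}$, for a given matrix $B\in[0,1]^{k\times k}$.
\item If $u$ or $v$ is an outlier, then $\E[W_{uv}]\le b$.
\end{itemize}
The \emph{planted bicluster model} of \cite{Ames} is the case in which the entries of the blocks $U_q\times V_q$ have a distribution $\Omega_1$ of mean $\alpha$, and all other entries have a distribution $\Omega_2$ of mean $\beta<\alpha$.

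The expected density of the block $U_q\times V_s$ is $G_{qs}=B_{qs}\sqrt{m_qn_s}$. In this section we assume that every $B_{qq}$ is positive, and we set
\begin{equation}\label{eq:theta}
\theta=\max_{q\ne s}\frac{G_{qs}}{\sqrt{G_{qq}G_{ss}}}.
\end{equation}
In the planted bicluster model, with $\tau_q=\sqrt{m_q/n_q}$ as in \cite{Ames},
\[
\theta=\frac\beta\alpha\sqrt{\frac{\tau_{\max}}{\tau_{\min}}}.
\]
The next two theorems show that the threshold for exactness is $\theta=1$.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c$ with the following property. Let $W$ be sampled from the checkerboard model with $\theta<1$. Let $\gamma>0$ satisfy $\gamma\le(1-\theta)B_{qq}$ for all $q$ and, if there are outliers, also $\gamma\le B_{qq}-2b$ for all $q$. Let $L\ge\log(M+N)$, and suppose that
\begin{align}
\gamma\hat a&\ge c\left(\sigma\sqrt{M+N}+b\sqrt{m_0N+Mn_0}\right),\label{eq:global}\\
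\gamma r&\ge c\left(\sigma\sqrt{rL}+L\right).\label{eq:local}
\end{align}
Then $Z^*$ is the unique optimal solution of \eqref{eq:sdp} with probability at least $1-e^{-L}$.
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $W$ be sampled from the checkerboard model with $\theta>1$.
\begin{enumerate}
\item[(a)] With probability at least $1-3\exp\big(-\frac12(\theta-1)^2\min_qG_{qq}^2\big)$, some feasible matrix $Z(C)$ has a larger objective value than $Z^*$.
\item[(b)] Suppose that $W$ comes from the planted bicluster model, that neither $\Omega_1$ nor $\Omega_2$ is a point mass, and that $\theta\ge1+\epsilon$ with $\epsilon>0$. Then, with probability at least $1-c_1k^3e^{-c_2r}$, no optimal solution of \eqref{eq:sdp} has both $X=PP^T$ and $Y=QQ^T$. The constants $c_1,c_2>0$ depend only on $\Omega_1$, $\Omega_2$ and $\epsilon$.
\end{enumerate}
\end{theorem}

We record some consequences for the planted bicluster model.
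\begin{itemize}
\item Without outliers we may take $\gamma=\alpha-\beta\sqrt{\tau_{\max}/\tau_{\min}}$. The critical quotient of the extreme aspect ratios $m_q/n_q$ is therefore $(\alpha/\beta)^4$. The hypothesis $\alpha\tau_i>\beta\tau_j$ of \cite{Ames} allows a quotient of $(\alpha/\beta)^2$.
\item Let $\gamma$ be fixed and let $M$ and $N$ be comparable. Without outliers, Theorem~\ref{thm:exact} recovers $\Theta(\sqrt N)$ biclusters with sides of order $\sqrt N$, against $\Theta(N^{1/3})$ biclusters with sides of order $N^{2/3}$ in \cite{Ames}. The outlier term in \eqref{eq:global} has the same order as there. Taking $L$ to be a small multiple of $r$ gives \cite[Theorem 3.1]{Ames}.
\item The better solution in Theorem~\ref{thm:converse}(a) has the same diagonal blocks as $Z^*$. Hence no valid constraint on $X$ and $Y$ alone can move the threshold. This applies to the pair, triangle and hypermetric inequalities of \cite{Sudoso}, and even to the nonconvex constraints $\operatorname{rank}X=\operatorname{rank}Y=k$.
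\end{itemize}

\section{The relaxation beyond the threshold}
\label{sec:beyond}

In this section there are no outliers and $B\in[0,1]^{k\times k}$ is arbitrary. We call $\bar W=\E[W]=PGQ^T$ a \emph{checkerboard}.

Suppose that we give $x_{qs}$ rows of $U_q$ and $y_{qs}$ columns of $V_s$ to a biclique inside the block $U_q\times V_s$. Its density is $B_{qs}\sqrt{x_{qs}y_{qs}}$. Allowing fractional amounts leads to the transport problem
\begin{equation}\label{eq:omega}
\omega=\max\Big\{\sum_{q,s}B_{qs}\sqrt{x_{qs}y_{qs}}\;:\;x,y\ge0,\ \ \sum_sx_{qs}\le m_q,\ \ \sum_qy_{qs}\le n_s\Big\}.
\end{equation}

\begin{theorem}\label{thm:value}
Let $\bar W$ be a checkerboard with $r>2k$.
\begin{enumerate}
\item[(a)] $\sdp_k(\bar W)=\omega$, and $\opt_\ell(\bar W)\le\omega$ for every $\ell\le\min\{M,N\}$.
\item[(b)] $\opt_{2k-1}(\bar W)\ge(1-2k/r)\,\omega$ and $\opt_k(\bar W)\ge(1-2k/r)\,\omega/\sqrt2$.
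\item[(c)] For every $k\ge2$ and $\epsilon>0$ there are checkerboards with $r$ arbitrarily large and
\[
\sdp_k(\bar W)\ge\left(\sqrt{2-2/k}-\epsilon\right)\opt_k(\bar W)>0.
\]
\item[(d)] Replacing $\bar W$ by any matrix $W$ changes $\sdp_\ell$ and $\opt_\ell$ by at most $\ell\|W-\bar W\|$.
\end{enumerate}
\end{theorem}

Thus the supremum over $k$ of the integrality gap on large checkerboards is exactly $\sqrt2$. By (d), the same picture holds for random data, up to factors $1+o(1)$, whenever $k=o(r)$ and $k\|W-\bar W\|=o(\omega)$. In the planted bicluster model with fixed $\alpha$, it suffices that $r/\sqrt{M+N}\to\infty$.

Theorem~\ref{thm:value} also shows that, for $k\ge3$, the threshold $\theta=1$ belongs to the combinatorial problem as well. Suppose that biclusters $1$ and $2$ attain $\theta>1$, and let their sides grow in fixed proportions. By Lemma~\ref{lem:necessary} below and the case $k=2$ of the theorem, their rows and columns contain three disjoint bicliques of total density at least $(1+\delta)(G_{11}+G_{22})$, for a fixed $\delta>0$. If $G_{33}<\delta(G_{11}+G_{22})$, these beat the first three planted bicliques. So beyond the threshold there are sizes for which the planted bicliques are not the densest ones, and no tightening of \eqref{eq:sdp} can then make $Z^*$ optimal.

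We therefore loosen the program. Delete the constraint $T\ge0$ from \eqref{eq:sdp}:
\begin{equation}\label{eq:signed}
\max\big\{\ip WT:\ X\e\le\e,\ Y\e\le\e,\ \tr X=\tr Y=k,\ X\ge0,\ Y\ge0,\ Z\succeq0\big\}.
\end{equation}
For $X,Y\succeq0$, we have $Z\succeq0$ if and only if $T=X^{1/2}KY^{1/2}$ for some $K$ with $\|K\|\le1$. Hence \eqref{eq:signed} maximizes $\|X^{1/2}WY^{1/2}\|_*$. It scores a pair of partitions by the nuclear norm of the matrix of block densities, where the original problem uses the trace.

\begin{theorem}\label{thm:signed}
There is an absolute constant $c$ with the following property. Let $W$ be sampled from the checkerboard model without outliers, let $B$ have smallest singular value $\gamma>0$, and let $L\ge\log(M+N)$. Suppose that \eqref{eq:local} holds and that
\begin{equation}\label{eq:global2}
\gamma\sqrt{\hat m\hat n}\ge c\,\sigma\sqrt{M+N}.
\end{equation}
Then, with probability at least $1-e^{-L}$, the program \eqref{eq:signed} has a unique optimal solution, and this solution has $X=PP^T$ and $Y=QQ^T$.
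\end{theorem}

In the planted bicluster model $\gamma=\alpha-\beta$, whatever the aspect ratios. By Theorem~\ref{thm:converse}(b), the conclusion fails for the tighter program \eqref{eq:sdp} beyond the threshold. If $\beta$ were known, one could also remove the obstruction in that model by subtracting $\beta$ from every weight. The program \eqref{eq:signed} needs only $k$, and it does not require the diagonal of $B$ to be large.

\section{Proof of Theorems~\ref{thm:exact} and~\ref{thm:signed}}

Both theorems follow from one deterministic certificate for \eqref{eq:signed}. For Theorem~\ref{thm:signed} we apply it to $W$. For Theorem~\ref{thm:exact} we first raise the off-diagonal blocks of $W$ until the matrix of block densities is symmetric and positive definite, which is possible because $\theta<1$. From now on,
\[
\hat G=P^TWQ,\qquad \hat B_{qs}=\hat G_{qs}/\sqrt{m_qn_s}
\]
denote the observed densities and averages of the blocks.

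\subsection{A dual certificate}

\begin{lemma}\label{lem:cert}
Let $W'=PFCQ^T+E$, where $C\in\R^{k\times k}$ is orthogonal, $F$ is symmetric and $P^TEQ=0$. Put $H=C^TFC$, $A=EQC^T$ and $A'=E^TPC$. Suppose that $F\succeq\Diag(f)$ and $H\succeq\Diag(h)$ for positive vectors $f,h$, that
\begin{equation}\label{eq:c1}
12\|E\|<\min_s\min\{f_s,h_s\},
\end{equation}
and that, for every $s$,
\begin{equation}\label{eq:c2}
\begin{aligned}
\sqrt{m_s}\,|A_{us}|&\le f_s/8\quad(u\notin U_0),&\qquad \sqrt{m_s}\,A_{us}&\le(F_{ss}-f_s)/2\quad(u\in U_0),\\
\sqrt{n_s}\,|A'_{vs}|&\le h_s/8\quad(v\notin V_0),& \sqrt{n_s}\,A'_{vs}&\le(H_{ss}-h_s)/2\quad(v\in V_0).
\end{aligned}
\end{equation}
Then $Z(C)$ is the unique optimal solution of \eqref{eq:signed} with weights $W'$.
\end{lemma}

\begin{proof}
Let $\mu=\frac14\min_s\min\{f_s,h_s\}$, and define
\[
K_1=P(F-\mu I)P^T+AP^T+PA^T,\qquad K_2=Q(H-\mu I)Q^T+A'Q^T+QA'^T,
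\]
\[
S=\begin{pmatrix}K_1+\mu I&-W'\\-W'^T&K_2+\mu I\end{pmatrix},\qquad
\Psi_\pm=\begin{pmatrix}P\\ \pm QC^T\end{pmatrix}.
\]
Note that $Z(C)=\Psi_+\Psi_+^T$, $P^TA=0$ and $Q^TA'=0$.

We first show that $S\succeq0$. We have $S=S_0+S_1$, where
\[
S_0=\Psi_-F\Psi_-^T+\mu\begin{pmatrix}I-PP^T&0\\0&I-QQ^T\end{pmatrix},\qquad
S_1=\begin{pmatrix}AP^T+PA^T&-E\\-E^T&A'Q^T+QA'^T\end{pmatrix}.
\]
Since $\Psi_-^T\Psi_+=0$ and $\Psi_-^T\Psi_-=2I$, the matrix $S_0$ vanishes on the range of $\Psi_+$, and its eigenvalues on the orthogonal complement are at least $\mu$. The two blocks of $S_1\Psi_+$ are $A-EQC^T=0$ and $-E^TP+A'C^T=0$. Moreover $\|S_1\|\le3\|E\|<\mu$. Hence $S\succeq0$, and the nullspace of $S$ is the range of $\Psi_+$.

Next let $\lambda_u=\frac12(K_1)_{uu}$ and $\eta=\lambda\e^T+\e\lambda^T-K_1$. Then $\lambda_u=0$ for $u\in U_0$, while for $u\in U_q$,
\[
\lambda_u=\frac{F_{qq}-\mu}{2m_q}+\frac{A_{uq}}{\sqrt{m_q}}\ge\frac{F_{qq}}{2m_q}-\frac{f_q}{4m_q}>0.
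\]
The matrix $\eta$ vanishes on each $U_q\times U_q$ and on $U_0\times U_0$. If $u\in U_0$ and $u'\in U_s$, then
\[
\eta_{uu'}=\lambda_{u'}-\frac{A_{us}}{\sqrt{m_s}}\ge \frac{f_s}{4m_s}.
\]
If $u\in U_q$ and $u'\in U_s$ with $q\ne s$, let $p\in\R^k$ have $p_q=m_q^{-1/2}$, $p_s=-m_s^{-1/2}$ and all other entries zero. Then
\[
\eta_{uu'}=\frac12p^T(F-\mu I)p+\frac{A_{uq}-A_{u'q}}{\sqrt{m_q}}+\frac{A_{u's}-A_{us}}{\sqrt{m_s}}
\ge\Big(\frac38-\frac14\Big)\Big(\frac{f_q}{m_q}+\frac{f_s}{m_s}\Big)>0.
\]
Thus $\lambda\ge0$ and $\eta\ge0$, and every $Z$ feasible for \eqref{eq:signed} satisfies
\begin{equation}\label{eq:K1}
\ip{K_1}{X}=2\lambda^TX\e-\ip\eta X\le2\lambda^T\e=\tr K_1=\tr F-k\mu.
\end{equation}
In the same way, $\ip{K_2}{Y}\le\tr H-k\mu=\tr F-k\mu$. It follows that
\[
2\ip{W'}{T}=\ip{K_1}X+\ip{K_2}Y+2k\mu-\ip SZ\le2\tr F.
\]
The feasible matrix $Z(C)$ has value $\ip{FC}{C}=\tr F$, so it is optimal.

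Any optimal $Z$ has $\ip SZ=0$. Hence $Z=\Psi_+\Sigma\Psi_+^T$ for some symmetric $\Sigma$, and $X=P\Sigma P^T$. Equality must also hold in \eqref{eq:K1}. As $\eta$ is positive between distinct classes, $\Sigma$ is diagonal. As $\lambda$ is positive on each $U_q$, the corresponding rows of $X$ sum to $1$, and so $\Sigma=I$.
\end{proof}

\subsection{Bounds on the noise}

Let $\Xi=W-\E[W]$. We use two published inequalities, in which $c'$ is an absolute constant. The first is \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation of $\Xi$:
\begin{equation}\label{eq:bvh}
\Pr\big(\|\Xi\|>c'\sigma\sqrt{M+N}+t\big)\le(M+N)e^{-t^2/c'}.
\end{equation}
The second is Talagrand's inequality, in the form that follows from \cite[Theorem 1.1]{KleinRio}. Let $\xi_i$ be independent centered random vectors with $\|\xi_i\|\le R$ and $\sum_i\E[(w^T\xi_i)^2]\le\sigma^2$ for every unit vector $w$. Then, with probability at least $1-e^{-t}$,
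\begin{equation}\label{eq:tal}
\Big\|\sum_i\xi_i\Big\|\le c'\Big(\E\Big\|\sum_i\xi_i\Big\|+\sigma\sqrt t+Rt\Big).
\end{equation}

\begin{lemma}\label{lem:noise}
Let $L\ge\log(M+N)$ and $\nu=\sigma\sqrt L+L/\sqrt r$. There is an absolute constant $c_0$ such that the following hold together with probability at least $1-e^{-L}$:
\begin{itemize}
\item $\|\Xi\|\le c_0(\sigma\sqrt{M+N}+L)$;
\item every entry of $\Xi Q$ and of $\Xi^TP$ has absolute value at most $c_0\nu$;
\item every row of $\Xi Q$ and of $\Xi^TP$ has norm at most $c_0(\sigma\sqrt k+\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $L>1$. Apply \eqref{eq:bvh} with $t=\sqrt{4c'L}$. Row $u$ of $\Xi Q$ is the sum of the independent vectors $\Xi_{uv}Q_{v,:}$, which satisfy the hypotheses of \eqref{eq:tal} with $R=r^{-1/2}$ because $Q^TQ=I$. The expected norm of this row is at most $\sigma\sqrt k$, and the expected absolute value of each of its entries is at most $\sigma$. Apply \eqref{eq:tal} with $t=3L$ to each row and each entry, and likewise for $\Xi^TP$. There are at most $(M+N)^2\le e^{2L}$ events, and each fails with probability at most $e^{-3L}$.
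\end{proof}

In the next two subsections we work on this event and put $\epsilon=1/100$. Condition \eqref{eq:local} says that $\nu\le\gamma\sqrt r/c$, and it implies $L\le\gamma r/c$. We also have $r\le\sqrt{\hat m\hat n}\le\hat a$.

\subsection{Exactness below the threshold}

We prove Theorem~\ref{thm:exact}. The matrix $O=\E[W]-PGQ^T$ is supported on the outlier rows and columns, and its Frobenius norm is at most $b\sqrt{m_0N+Mn_0}$. If $c$ is large enough, then \eqref{eq:global}, \eqref{eq:local} and Lemma~\ref{lem:noise} give
\begin{equation}\label{eq:small}
\|\Xi\|,\ \|O\|\le\epsilon\gamma\hat a,\qquad |(\Xi Q)_{us}|,\ |(\Xi^TP)_{vs}|\le\epsilon\gamma\sqrt r.
\end{equation}
Since $\hat G-G=P^T\Xi Q$, every entry of $\hat G-G$ has absolute value at most $\epsilon\gamma\hat a\le\epsilon(1-\theta)\min_qG_{qq}$.

Let $\theta'=\theta+(1-\theta)/4$ and $g_q=\sqrt{G_{qq}}$. Define $F$ by
\[
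F_{qq}=\hat G_{qq},\qquad F_{qs}=\theta'g_qg_s\quad(q\ne s).
\]
By \eqref{eq:theta}, $F\ge\hat G$ entrywise. The matrix $F-\theta'gg^T$ is diagonal, with entries
\[
\hat G_{qq}-\theta'G_{qq}\ge\tfrac12(1-\theta)G_{qq}\ge\tfrac12\gamma\sqrt{m_qn_q}=:f_q.
\]
Hence $F\succeq\Diag(f)$. We apply Lemma~\ref{lem:cert} with $C=I$, $h=f$ and
\[
E=W-P\hat GQ^T=O+\Xi-PP^T\Xi QQ^T.
\]
By \eqref{eq:small}, $\|E\|\le3\epsilon\gamma\hat a=6\epsilon\min_sf_s$, which gives \eqref{eq:c1}.

Next, $A=OQ+(I-PP^T)\Xi Q$. For $u\in U_q$, the entry $A_{us}$ is $(\Xi Q)_{us}$ minus its average over $U_q$. Therefore $\sqrt{m_s}|A_{us}|\le2\epsilon\gamma\sqrt{m_sn_s}=4\epsilon f_s$. For $u\in U_0$ we have $\sqrt{m_s}A_{us}\le(b+\epsilon\gamma)\sqrt{m_sn_s}$. Since $F_{ss}\ge(B_{ss}-\epsilon\gamma)\sqrt{m_sn_s}$ and $B_{ss}-2b\ge\gamma$, this yields
\[
F_{ss}/2-\sqrt{m_s}A_{us}\ge(1-3\epsilon)f_s\ge f_s/2.
\]
The columns are treated in the same way, so \eqref{eq:c2} holds.

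Thus $Z^*$ is the unique optimal solution of \eqref{eq:signed} for the weights $W'=W+P(F-\hat G)Q^T$. We have $W'\ge W$, with equality on the planted bicliques. If $Z\ne Z^*$ is feasible for \eqref{eq:sdp}, then $T\ge0$, and so
\[
\ip WT\le\ip{W'}T<\ip{W'}{PQ^T}=\ip W{PQ^T}.
\]
This proves Theorem~\ref{thm:exact}.

\subsection{Recovery without the sign constraints}

We prove Theorem~\ref{thm:signed}. Since $M\ge k\hat m$ and $N\ge k\hat n$, condition \eqref{eq:global2} gives $\sigma\sqrt k\le\gamma\sqrt r/c$. If $c$ is large enough, Lemma~\ref{lem:noise} shows that $\|\Xi\|\le\epsilon\gamma\sqrt{\hat m\hat n}$, and that every row of $\Xi Q$ and of $\Xi^TP$ has norm at most $\epsilon\gamma\sqrt r$.

Let $D_m=\Diag(m_1,\dots,m_k)$ and $D_n=\Diag(n_1,\dots,n_k)$, so that $\hat G=D_m^{1/2}\hat BD_n^{1/2}$. We have $\|\hat B-B\|\le\|\Xi\|/\sqrt{\hat m\hat n}\le\gamma/2$. Hence
\[
\hat G\hat G^T\succeq\tfrac14\gamma^2\hat nD_m,\qquad \hat G^T\hat G\succeq\tfrac14\gamma^2\hat mD_n.
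\]
Take the polar decomposition $\hat G=FC$. Then $F=(\hat G\hat G^T)^{1/2}$ and $H=C^TFC=(\hat G^T\hat G)^{1/2}$. The square root is operator monotone, so $F\succeq\Diag(f)$ and $H\succeq\Diag(h)$ with
\[
f_s=\tfrac12\gamma\sqrt{m_s\hat n},\qquad h_s=\tfrac12\gamma\sqrt{\hat mn_s}.
\]

Let $E=W-P\hat GQ^T=\Xi-PP^T\Xi QQ^T$. Then $\|E\|\le2\epsilon\gamma\sqrt{\hat m\hat n}$, which gives \eqref{eq:c1}. As $C$ is orthogonal, each row of $A=(I-PP^T)\Xi QC^T$ has norm at most $2\epsilon\gamma\sqrt r$; the dependence of $C$ on $W$ plays no role in this bound. Hence $\sqrt{m_s}|A_{us}|\le4\epsilon f_s$, and similarly $\sqrt{n_s}|A'_{vs}|\le4\epsilon h_s$. Lemma~\ref{lem:cert}, with $W'=W$, shows that $Z(C)$ is the unique optimal solution of \eqref{eq:signed}. This proves Theorem~\ref{thm:signed}.

\section{Proof of Theorem~\ref{thm:converse}}

\subsection{A necessary condition for optimality}

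\begin{lemma}\label{lem:necessary}
Let $W\ge0$. If $\hat G_{qs}^2>\hat G_{qq}\hat G_{ss}$ for some $q\ne s$, then some feasible $Z(C)$ has a larger objective value in \eqref{eq:sdp} than $Z^*$.
\end{lemma}

\begin{proof}
For $\phi,\psi\in(0,\pi/2)$, let $C$ agree with the identity except that
\[
C_{qq}=\cos\phi,\qquad C_{ss}=\cos\psi,\qquad C_{qs}=\sin\phi\sin\psi.
\]
Then $I-C^TC=ww^T$, where $w_q=\sin\phi$, $w_s=-\cos\phi\sin\psi$ and the other entries of $w$ are zero. So $\|C\|\le1$ and $Z(C)$ is feasible. Its value is
\[
\ip{\hat G}{C}=\tr\hat G-\tfrac12\big(\hat G_{qq}\phi^2-2\hat G_{qs}\phi\psi+\hat G_{ss}\psi^2\big)+O(\phi^4+\psi^4).
\]
By hypothesis, the quadratic form in parentheses is negative along some ray in the open positive quadrant. A point on this ray close to the origin gives a value larger than $\tr\hat G$, which is the value of $Z^*$.
\end{proof}

To prove part (a), let $q,s$ attain the maximum in \eqref{eq:theta}, and put $\delta=\frac12(\theta-1)\min_iG_{ii}$. By Hoeffding's inequality \cite{Hoeffding}, each of the events
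\[
\hat G_{qs}>G_{qs}-\delta,\qquad \hat G_{qq}<G_{qq}+\delta,\qquad \hat G_{ss}<G_{ss}+\delta
\]
fails with probability at most $e^{-2\delta^2}$. When all three hold,
\[
\hat G_{qs}>\frac{1+\theta}{2}\sqrt{G_{qq}G_{ss}}>\sqrt{\hat G_{qq}\hat G_{ss}},
\]
and Lemma~\ref{lem:necessary} applies.

\subsection{Failure of the diagonal blocks}

We turn to part (b). Enlarging $c_1$ if necessary, we may assume that $r\ge2$. Since $\alpha>\beta>0$, we can choose $\delta\in(0,\beta)$, depending only on $\alpha,\beta,\epsilon$, such that
\begin{equation}\label{eq:delta}
(1+\epsilon)\,\frac{\alpha(\beta-\delta)}{\beta(\alpha+\delta)}>1,\qquad(\alpha-\delta)(\beta-\delta)>(\beta+\delta)^2.
\end{equation}
We work on the intersection of two events.
\begin{enumerate}
\item[(i)] $|\hat B_{qs}-B_{qs}|\le\delta$ for all $q,s$.
\item[(ii)] For all $q$ and all $s\ne t$, the vectors $W_{U_q,V_s}\e$ and $W_{U_q,V_t}\e$ are linearly independent, and so are $W_{U_s,V_q}^T\e$ and $W_{U_t,V_q}^T\e$.
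\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most $2k^2e^{-2\delta^2r^2}$. For (ii), let $\rho\in(0,1)$ bound the masses of all atoms of $\Omega_1$ and $\Omega_2$. The entries of each pair of vectors are independent, and none has an atom of mass above $\rho$. The first vector is zero with probability at most $\rho^r$. If it is nonzero, condition on it and on the entry of the second vector at one of its nonzero positions. Linear dependence then prescribes all the other entries of the second vector, which has probability at most $\rho^{r-1}$. So (ii) fails with probability at most $4k^3\rho^{r-1}$.

Suppose that an optimal solution $Z$ has $X=PP^T$ and $Y=QQ^T$. Since $Z$ is feasible, $Z=Z(C)$ for some $C\ge0$ with $\|C\|\le1$. We distinguish two cases.

\emph{Case 1: every row and column of $C$ has at most one nonzero entry.} Then $C$ is bounded entrywise by the matrix of a permutation $\pi$, and that matrix is optimal too because $W\ge0$. Applying Lemma~\ref{lem:necessary} after relabelling the column classes gives
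\begin{equation}\label{eq:perm}
\hat G_{q\pi(s)}^2\le\hat G_{q\pi(q)}\hat G_{s\pi(s)}\qquad\text{for all }q\ne s.
\end{equation}
By (i) and the first inequality in \eqref{eq:delta}, $\pi$ is not the identity. Choose $q$ with $\pi(q)\ne q$, and let $s=\pi^{-1}(q)$. Multiply the inequalities \eqref{eq:perm} for $(q,s)$ and $(s,q)$, take square roots, and cancel the class sizes. The result is
\[
\hat B_{qq}\hat B_{s\pi(q)}\le\hat B_{q\pi(q)}\hat B_{sq},
\]
which contradicts (i) and the second inequality in \eqref{eq:delta}.

\emph{Case 2: some row or column of $C$ has two nonzero entries.} By symmetry we may assume that $C_{qs},C_{qt}>0$ with $s\ne t$. Then $s$ and $t$ lie in the same irreducible diagonal block of the nonnegative matrix $C^TC$, whose norm is at most $1$. By the Perron--Frobenius theorem, $1$ is at most a simple eigenvalue of this block. Hence some nonzero vector $w$ supported on $\{s,t\}$ is orthogonal to the nullspace of $I-C^TC$. Writing $w=(I-C^TC)z$, we find
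\begin{equation}\label{eq:range}
Z\begin{pmatrix}-PCz\\Qz\end{pmatrix}=\begin{pmatrix}0\\Qw\end{pmatrix}.
\end{equation}

The program \eqref{eq:sdp} is strictly feasible: take the diagonal matrix with blocks $(k/M)I$ and $(k/N)I$, and add a small positive constant to all its off-diagonal entries. The Karush--Kuhn--Tucker conditions therefore hold at $Z$. They provide $S\succeq0$ and $\eta\ge0$ with
\[
S_{U,V}=-W-\eta_{U,V},\qquad SZ=0,\qquad \ip\eta Z=0.
\]
By \eqref{eq:range}, $S_{U,V}Qw=0$. Since $Z$ is positive on $U_q\times(V_s\cup V_t)$, the multiplier $\eta$ vanishes there. The rows of $S_{U,V}Qw=0$ indexed by $U_q$ now read
\[
\frac{w_s}{\sqrt{n_s}}W_{U_q,V_s}\e+\frac{w_t}{\sqrt{n_t}}W_{U_q,V_t}\e=0,
\]
which contradicts (ii). This proves Theorem~\ref{thm:converse}.

\section{Proof of Theorem~\ref{thm:value}}

We call a feasible point $(x,y)$ of \eqref{eq:omega} a \emph{plan}. Its \emph{support} is the bipartite graph on the $k$ row classes and the $k$ column classes that has an edge $qs$ whenever $x_{qs}y_{qs}>0$.

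\subsection{Reduction to transport on a forest}

\begin{lemma}\label{lem:forest}
We have $\omega=\max\{\ip GC:C\ge0,\ \|C\|\le1\}$, and some optimal plan is supported on a forest.
\end{lemma}

\begin{proof}
Given a plan, put $C_{qs}=\sqrt{x_{qs}y_{qs}/(m_qn_s)}$. Then $\ip GC$ is the value of the plan. For unit vectors $w,z$, the Cauchy--Schwarz inequality gives
\[
w^TCz\le\Big(\sum_{q,s}w_q^2\frac{x_{qs}}{m_q}\Big)^{1/2}\Big(\sum_{q,s}z_s^2\frac{y_{qs}}{n_s}\Big)^{1/2}\le1,
\]
so $\|C\|\le1$.

Conversely, let $C\ge0$ and $\|C\|\le1$. Choose a Perron vector for each irreducible diagonal block of $\left(\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right)$, taking the value $1$ at isolated indices. This gives positive vectors $w,z$ with $Cz\le w$ and $C^Tw\le z$. Consider the polytope
\[
\Big\{\Phi\ge0:\ \sum_s\Phi_{qs}\le w_q^2,\ \ \sum_q\Phi_{qs}\le z_s^2\Big\}.
\]
Each of its points defines a plan by $x_{qs}=m_q\Phi_{qs}/w_q^2$ and $y_{qs}=n_s\Phi_{qs}/z_s^2$. The value of this plan is $\sum_{q,s}G_{qs}\Phi_{qs}/(w_qz_s)$, which is linear in $\Phi$. The point $\Phi_{qs}=w_qC_{qs}z_s$ lies in the polytope and has value $\ip GC$, so some vertex has at least this value. The support of a vertex is a forest, because along a cycle we could alternately add and subtract a small constant of either sign.
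\end{proof}

Let $Z$ be feasible for \eqref{eq:sdp} with $\ell$ in place of $k$. The matrices $X$ and $Y$ are symmetric and nonnegative with row sums at most $1$, so their norms are at most $1$. Since $Z\succeq0$, it follows that $\|T\|\le1$ and $\|T\|_*\le\frac12(\tr X+\tr Y)=\ell$. The bound on $\|T\|_*$ proves (d), because any $\ell$ disjoint bicliques give such a matrix $Z$.

The matrix $C=P^TTQ$ is nonnegative and has norm at most $1$, so $\ip{\bar W}T=\ip GC\le\omega$. Hence $\opt_\ell(\bar W)\le\sdp_\ell(\bar W)\le\omega$. If $C$ attains the maximum in Lemma~\ref{lem:forest}, then $Z(C)$ is feasible for \eqref{eq:sdp} and has value $\omega$. This proves (a).

\subsection{Rounding the forest}

Take an optimal plan supported on a forest. The forest has $2k$ vertices and so at most $2k-1$ edges. We now construct a second plan, with at most $k$ edges and value at least $\omega/\sqrt2$.

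The edges of a tree can be split into pairs of adjacent edges, with at most one edge left over. Indeed, root a tree that has at least two edges, and take a deepest leaf. If the leaf has a sibling, pair their two edges. Otherwise, pair its edge with the edge above its parent. In both cases the remaining edges form a tree, and we continue. A tree on $j$ vertices yields $\lceil(j-1)/2\rceil\le j/2$ groups of edges, so the forest yields at most $k$ groups.

Consider a pair $qs$, $qt$ that shares a row class; the case of a shared column class is symmetric. Let $d$ and $d'$ be the contributions of the two edges to the value, and put $p=x_{qs}/(x_{qs}+x_{qt})$. Give all $x_{qs}+x_{qt}$ rows to one of the two edges, and delete the other. The plan stays feasible, and the surviving edge contributes $d/\sqrt p$ or $d'/\sqrt{1-p}$. Choose the edge for which this is larger, and call the contribution $d^*$. Then
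\[
d+d'\le\big(\sqrt p+\sqrt{1-p}\big)d^*\le\sqrt2\,d^*.
\]
Doing this for every pair, and keeping the unpaired edges, gives the second plan.

It remains to turn either plan into bicliques. Let $\epsilon=2k/r$. For each edge $qs$ of the support, take $\lceil(1-\epsilon)x_{qs}\rceil$ rows of $U_q$ and $\lceil(1-\epsilon)y_{qs}\rceil$ columns of $V_s$. This uses at most $(1-\epsilon)m_q+k\le m_q-k$ rows of $U_q$, and similarly for the columns, so the bicliques can be chosen disjoint. Their total density is at least $1-\epsilon$ times the value of the plan. At least $k^2\ge2k-1$ rows and as many columns are unused, so we can add $1\times1$ bicliques until there are exactly $2k-1$, or exactly $k$. This proves (b).

\subsection{A matching lower bound}

Let $t\ge2$ and $h\ge1$ be integers. Put $m_k=n_k=h$, and for $s<k$ put
\[
m_s=n_s=ht^{2s},\qquad B_{ks}=B_{sk}=t^{-s}.
\]
All other entries of $B$ are zero. Here $r=h$. The plan with $x_{ks}=y_{sk}=h/(k-1)$ and $y_{ks}=x_{sk}=ht^{2s}$ for $s<k$ shows that
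\[
\omega\ge2h\sqrt{k-1}.
\]

To bound $\opt_k(\bar W)$, consider any $z\ge1$ columns outside $V_k$, and define $\zeta$ by $t^\zeta=\sqrt{z/h}$. The total weight of these columns in a row of $U_k$ is at most
\[
\sum_{s<k}t^{-s}\min\{z,ht^{2s}\}\le\sqrt{hz}\sum_{s\in\mathbf Z}t^{-|s-\zeta|}\le\kappa\sqrt{hz},\qquad\kappa=\frac{t+1}{t-1}.
\]
The last step holds because the sum over $\mathbf Z$ equals $\kappa$ at integers $\zeta$ and is convex between consecutive integers. The same bound holds with rows and columns exchanged.

Now take a biclique with $x$ rows in $U_k$, $x'$ other rows, $y$ columns in $V_k$ and $y'$ other columns. By the Cauchy--Schwarz inequality, its total weight is at most
\[
\kappa\sqrt h\,\big(x\sqrt{y'}+y\sqrt{x'}\big)\le\kappa\sqrt{h(x+y)}\,\sqrt{xy'+yx'}.
\]
Since $xy'+yx'\le(x+x')(y+y')$, its density is at most $\kappa\sqrt{h(x+y)}$. The numbers $x+y$ sum to at most $2h$ over any $k$ disjoint bicliques, so concavity gives $\opt_k(\bar W)\le\kappa h\sqrt{2k}$. For $h>2k$ we conclude that
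\[
\frac{\sdp_k(\bar W)}{\opt_k(\bar W)}\ge\frac1\kappa\sqrt{2-\frac2k}.
\]
Taking $t$ large proves (c), and completes the proof of Theorem~\ref{thm:value}.

\end{document}
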